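# WORST-CASE COST OF THE FREE PARAMETERS IN THE m-STEP BFGS METHOD WITH PERFECT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

With perfect line search, the free parameters of the $m$-step (limited memory) BFGS method have no influence on the minimization of a quadratic function. We determine their worst-case influence on uniformly convex functions whose Hessian matrix has Lipschitz constant $M\le1$. Let $m\ge2$, the bounds on the Hessian matrix and the initial error be fixed, and let no restarts be used. If the parameter ratios ($\varrho/\gamma$ in the standard case) do not exceed $\omega$, then accuracy $\varepsilon$ is reached in $O\big((M\omega^{m-1})^{2/(2m-1)}+\log(1/\varepsilon)\big)$ iterations. The first term is attained on small perturbations, depending on $\omega$, of every quadratic problem on which conjugate gradients need more than $m$ steps.

## 1. INTRODUCTION

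Consider the minimization of a function $F$ on $R^n$ with gradient $g(x)$, where

$$\mu I\le\nabla^2F(x)\le LI,\qquad \|\nabla^2F(x)-\nabla^2F(x')\|\le M\|x-x'\| \tag{1.1}$$

with $\mu>0$ and $0\le M\le1$. The bound $M\le1$ can always be achieved by passing to $t^2F(x/t)$. We denote the minimizer by $\tilde x$ and write $g_k=g(x_k)$, $d_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=F(x_k)-F(\tilde x)$.

The $m$-step BFGS method with perfect line search is the iteration

$$x_{k+1}=x_k+\alpha_ks_k,\qquad s_k=-H_kg_k,\qquad s_k^Tg_{k+1}=0. \tag{1.2}$$

Let $\bar k=\min(k,m)$. The matrix $H_k$ is obtained from the unit matrix by the updates

$$H:=\gamma_{k,l}V_{k-l}^THV_{k-l}+\varrho_{k,l}\frac{d_{k-l}d_{k-l}^T}{y_{k-l}^Td_{k-l}},\qquad V_i=I-\frac{y_id_i^T}{y_i^Td_i}, \tag{1.3}$$

for $l=\bar k,\dots,1$. The method is due to Nocedal [10]. Lukšan [9] equipped each update with two positive parameters, the parameter $\gamma$ of Oren and Luenberger [11] and the parameter $\varrho$ of Biggs [2]. The length of $s_k$ is irrelevant in (1.2), so the parameters act only through the *weights*

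$$\omega_{k,l}=\frac{\varrho_{k,l}}{\gamma_{k,l}\gamma_{k,l+1}\cdots\gamma_{k,\bar k}}. \tag{1.4}$$

In the standard case only the first update is scaled and $\varrho$ is common to all updates. Then all weights of an iteration equal $\varrho/\gamma$.

Lukšan proved [9, Theorem 2.1] that on a strictly convex quadratic function the method generates the points of the method of conjugate gradients, whatever the parameters are. Further termination results are given in [4]. For $m=1$ the method is that of Polak and Ribière [12] on every function. Hence the parameters can matter only when $M>0$ and $m\ge2$. We ask how much they matter then.

Liu and Nocedal [8] proved linear convergence when the initial matrices and their inverses are bounded. For a constant weight $\omega\ge1$, the usual estimate of the search angle by the condition number of $H_k$ gives $O(\omega\log(1/\varepsilon))$ iterations. This estimate does not improve as $M\to0$. For the full BFGS method, a badly scaled initial matrix was studied by Powell [14], with unit steps on quadratic functions, and upper bounds with perfect line search are given in [3]. Asl and Overton [1] showed that the scaled one-step method can fail on a nonsmooth function. We know of no earlier sharp bound for the dependence of (1.2)–(1.3) on the weights.

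We show that this dependence is governed by the number

$$N(\omega)=\big(M\omega^{m-1}\big)^{2/(2m-1)}. \tag{1.5}$$

Section 2 proves that weights not exceeding $\omega$ cost at most $O(N(\omega))$ additional iterations. Section 3 constructs functions on which this many are needed. There we prescribe the iterates first and fit a function to them afterwards, as Powell [13] did. The fitting by local corrections of a quadratic function is used for other purposes in [6] and [7]. Section 4 gives the consequences for the choice of parameters.

## 2. PROPERTIES OF THE METHOD WITH ARBITRARY PARAMETERS

Put

$$u_i=\frac{d_i}{\|d_i\|},\quad \lambda_i=u_i^Ty_i=-u_i^Tg_i,\quad v_i=\frac{y_i}{\lambda_i},\quad w_i=\frac{\|d_i\|}{\lambda_i},\quad a_{k,l}=u_{k-l}^Tg_k .$$

Then $u_i^Tv_i=1$ and $V_i=I-v_iu_i^T$. After division of $H_k$ by the product of the parameters $\gamma$, the two-loop recursion [10] takes the form

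$$q_0=g_k,\qquad b_l=u_{k-l}^Tq_{l-1},\qquad q_l=q_{l-1}-b_lv_{k-l}, \tag{2.1}$$

$$z_{\bar k}=q_{\bar k},\qquad z_{l-1}=z_l+(\omega_{k,l}w_{k-l}b_l-v_{k-l}^Tz_l)u_{k-l},\qquad s_k=-z_0, \tag{2.2}$$

where $1\le l\le\bar k$. We shall use four consequences:

$$a_{k,1}=0,\qquad a_{k+1,l+1}=a_{k,l}+\lambda_ku_{k-l}^Tv_k, \tag{2.3}$$

$$b_l=a_{k,l}-\sum_{i=1}^{l-1}b_i\,u_{k-l}^Tv_{k-i}, \tag{2.4}$$

$$\lambda_k\|z_0\|=g_k^Tz_0=q_{\bar k}^Tz_{\bar k}+\sum_{l=1}^{\bar k}\omega_{k,l}w_{k-l}b_l^2, \tag{2.5}$$

$$|v_{k-l}^Tz_0-\omega_{k,l}w_{k-l}b_l|\le\sum_{i=1}^{l-1}\|z_{i-1}-z_i\|\,|v_{k-l}^Tu_{k-i}|. \tag{2.6}$$

Here (2.5) follows from $q_{l-1}^Tz_{l-1}=q_l^Tz_l+\omega_{k,l}w_{k-l}b_l^2$, and (2.6) from $v_{k-l}^Tz_{l-1}=\omega_{k,l}w_{k-l}b_l$. In particular,

$$b_1=0,\qquad v_{k-1}^Tu_k=0. \tag{2.7}$$

In the rest of this section we assume (1.1) and $\Delta_0\le D$. The positive constants $c$, $C$ and those in $O(\cdot)$ depend only on $m,\mu,L,D$. For $m\ge2$ we put

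$$p=\frac{2m-2}{2m-1}.$$

**Lemma 2.1.** Let $m\ge2$, $k\ge2m$ and $g_k\ne0$. If the weights in iterations $k-m,\dots,k$ do not exceed $\omega$, then

$$\Delta_{k-2m}-\Delta_{k+1}\ge c\min\big(\Delta_k,\ \Delta_k^p/N(\omega)\big). \tag{2.8}$$

The second term of the minimum is omitted when $M=0$.

**Proof.** Put $r=\|g_k\|$ and define $\delta$ by $\delta r=\max_{k-2m\le i\le k}\|d_i\|$. We have $2\mu\Delta_k\le r^2\le2LD$, and perfect line search gives $\Delta_i-\Delta_{i+1}\ge\frac12\mu\|d_i\|^2$. The left side of (2.8) is therefore at least $\frac12\mu\delta^2r^2$. It suffices to prove that

$$M\omega^{m-1}\delta^{2m-1}r\ge c \tag{2.9}$$

whenever $\delta$ is below a sufficiently small constant.

Let $G_i$ be the average Hessian matrix along the step $d_i$. Then $v_i=w_iG_iu_i$ and $1/L\le w_i\le1/\mu$. For $k-2m\le i,j\le k$ we have $\|G_i-G_j\|\le h$, where $h=(2m+1)M\delta r$. Hence

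$$\lambda_i\le L\delta r,\qquad \|v_i\|\le C,\qquad |u_i^Tv_j|\le C(|v_i^Tu_j|+h). \tag{2.10}$$

Consider iteration $j$, where $k-m\le j\le k$. By (2.3),

$$a_{j,l}=\sum_{i=j-l+1}^{j-1}\lambda_iu_{j-l}^Tv_i. \tag{2.11}$$

Thus all $a_{j,l}$ and $b_l$ are $O(\delta r)$, and $q_m=g_k+O(\delta r)$. For small $\delta$ we have $\|q_m\|\ge r/2$, so (2.5) and (2.2) give

$$\|z_0\|\ge\frac r{4L\delta},\qquad \|z_l\|\le Cr(1+\omega\delta)\le CB\|z_0\|,\qquad B=1+\omega\delta^2. \tag{2.12}$$

Let $\eta_l$ be the largest of the numbers $|v_i^Tu_j|$ with $k-m\le i<j\le k$ and $j-i\le l$. Then $\eta_1=0$ by (2.7). If $l\ge2$ and $j-l\ge k-m$, then (2.4), (2.10) and (2.11) show that in iteration $j$

$$|b_l|\le C\delta r(\eta_{l-1}+h). \tag{2.13}$$

Divide (2.6) by $\|z_0\|$ and use (2.12) and (2.13). This gives $\eta_l\le CB(\eta_{l-1}+h)$, and consequently $\eta_{m-1}+h\le CB^{m-2}h$.

In iteration $k$, the estimate (2.13) applies to all $2\le l\le m$. Hence $\|z_0\|\le Cr(1+\omega\delta B^{m-2}h)$. Comparison with (2.12) yields

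$$1\le C(\delta+B^{m-1}h)\le C\big(\delta+h+(\omega\delta^2)^{m-1}h\big).$$

Since $h=O(\delta)$, this implies (2.9) for small $\delta$. □

**Theorem 2.2.** Let $m\ge2$, let (1.1) hold and let $\Delta_0\le D$.

(a) If all weights lie in $(0,\omega]$ and $0<\varepsilon\le D/2$, then the method reaches $\Delta_k\le\varepsilon$ in at most $C\big(N(\omega)+\log(D/\varepsilon)\big)$ iterations.

(b) If the weights of iteration $k$ lie in $(0,\omega_k]$, where $\omega_k$ is nondecreasing and $\sum\omega_k^{-p}=\infty$, then the method terminates at $\tilde x$ or converges to it.

**Proof.** Divide the iterations into consecutive blocks of length $2m+1$ and apply (2.8) to each block, using $\Delta_k\ge\Delta_{k+1}$.

In case (a), at most $C\big(1+N(\omega)(2^{-i}D)^{1-p}\big)$ blocks can end with an error in $(2^{-i-1}D,2^{-i}D]$. Summation over $0\le i\le\log_2(D/\varepsilon)$ proves the assertion, since $p<1$.

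In case (b), a positive limit of $\Delta_k$ would imply $\sum_j\min(1,\omega_{(2m+1)j}^{-p})<\infty$. By monotonicity this contradicts $\sum\omega_k^{-p}=\infty$. □

Theorem 2.2 needs no lower bound on the weights, and its constants do not depend on $n$. For $m=1$, the relations (2.2), (2.5) and (2.7) give $-s_k^Tg_k=\|g_k\|^2$ and $\|s_k\|\le C\|g_k\|$. This is the classical argument showing that $C\log(D/\varepsilon)$ iterations then suffice for all weights.

## 3. CONSTRUCTION OF THE SLOW EXAMPLES

Let $Q(x)=\frac12(x-\tilde x)^TG(x-\tilde x)$ with $G$ positive definite. Let $\bar x_0=x_0,\bar x_1,\dots$ be the points generated by the method of conjugate gradients on $Q$.

**Theorem 3.1.** Let $m\ge2$ and $\bar x_m\ne\tilde x$. There are positive numbers $c$, $C$, $N_*$, depending only on $m$, $Q$ and $x_0$, with the following property. Let $0<M\le1$, and let the numbers $\omega_k$ and $N_k=N(\omega_k)$ satisfy

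$$N_0\ge N_*,\qquad 1\le\omega_{k+1}/\omega_k\le1+N_k^{-1/2}. \tag{3.1}$$

Then there is a uniformly convex function $F$ such that:

(a) $F=Q$ near $\tilde x$, near $x_0$ and outside a bounded set.

(b) $\nabla^2F$ has Lipschitz constant $M$, and $\|\nabla^2F-G\|\le CMN_0^{-1/2}$ everywhere.

(c) The method (1.2)–(1.3), started at $x_0$ with all weights of iteration $k$ equal to $\omega_k$, satisfies

$$\Delta_k\ge\tfrac12Q(\bar x_m)\qquad\text{whenever}\qquad\sum_{i<k}N_i^{-1}\le c. \tag{3.2}$$

If $\omega_k$ is constant, then $F$ is infinitely differentiable.

The construction rests on the following mechanism. A small error $a_{k+1,2}$ in the orthogonality of the gradient to a stored step is amplified while that step remains in storage. When the step is the oldest one stored, its term dominates the search direction. The method therefore repeats, up to sign and small errors, the direction that it used $m$ iterations earlier.

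**Proof.** *Step 1: Form of the iterates.* In the variables $G^{1/2}(x-\tilde x)$ we have $Q(x)=\frac12\|x\|^2$. The only change in (2.1)–(2.2) is that $z_{\bar k}=Gq_{\bar k}$, and (2.3)–(2.7) remain valid.

Put $R=\|\bar x_m\|$. For a constant $\Lambda\ge1$, to be fixed in Step 6, put

$$\delta_k=\Lambda N_k^{-1/2},\qquad \theta_k=\frac{g_k^TGg_k}{\omega_k\delta_k^2}.$$

We consider only indices $k$ with $\sum_{i<k}\delta_i^2\le R^2/8$. The construction will maintain $R^2/2\le\|g_k\|^2\le2\|x_0\|^2$. Hence (1.5) and (3.1) give

$$1\le\frac{\delta_k}{\delta_{k+1}}\le\frac{\omega_{k+1}}{\omega_k}\le1+\delta_k,\qquad \theta_k^{m-1}=O(M\Lambda^{1-2m}\delta_k). \tag{3.3}$$

Constants in $O(\cdot)$ and $\asymp$ now depend only on $m,Q,x_0$. The symbol $o(1)$ refers to $\delta_0\to0$ and is uniform in $k$, $M$, $\Lambda$ and the weights. In particular $\theta_k=o(1)$ and $1/\omega_k=O(\delta_k^2\theta_k)$.

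Start with $g_0=x_0$ and $t_0=0$. In iteration $k$ compute $u_k=-z_0/\|z_0\|$ from the recursion, choose a number $t_k$ if $k\ge1$, and define

$$x_k=g_k-t_ku_{k-1},\qquad g_{k+1}=(I-u_ku_k^T)x_k. \tag{3.4}$$

Terms containing $t_0$ are omitted. The definition is not circular: $t_k$ enters the recursion for $u_k$ only through $w_{k-1}$, which is multiplied by $b_1=0$.

We have $u_k^Tg_{k+1}=0$. With $\varphi_k=u_k^Tu_{k-1}$, equations (3.4) and (2.7) give

$$y_k=\lambda_ku_k-t_k(u_{k-1}-\varphi_ku_k),\qquad d_k=(\lambda_k+t_k\varphi_k-t_{k+1})u_k, \tag{3.5}$$

$$\|v_k-u_k\|\le|t_k|/\lambda_k,\qquad |\varphi_k|\le\|v_{k-1}-u_{k-1}\|, \tag{3.6}$$

$$a_{k+1,2}=\lambda_k\varphi_k-t_k(1-\varphi_k^2). \tag{3.7}$$

We shall always have $\varphi_k=o(1)$. We can therefore prescribe $a_{k+1,2}$ for $k\ge1$ and determine $t_k$ from (3.7). Its modulus is prescribed in Steps 2 and 3. Its sign is

$$\operatorname{sign}a_{k+1,2}=(-1)^{m-1}\nu_{k+m-1}, \tag{3.8}$$

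where the signs $\nu_m,\nu_{m+1},\ldots$ are selected in Step 4 from quantities already computed.

*Step 2: The first $m$ iterations.* If all $t_k$ vanish, then (3.4) is the method of conjugate gradients by [9, Theorem 2.1]. All $b_l$ are then zero, so the weights do not enter. The vectors $u_0,\dots,u_{m-1}$ are orthonormal, and the numbers $\beta_k=\lambda_k/\|z_0\|$, $k<m$, of this unperturbed run are positive constants.

In this step write $\omega=\omega_m$, $\delta=\delta_m$ and $\theta=\bar x_m^TG\bar x_m/(\omega\delta^2)$. Prescribe

$$|a_{k+1,2}|=\delta\theta^k\Big/\prod_{j=k+1}^{m-1}(\omega\beta_j),\qquad 1\le k\le m-1. \tag{3.9}$$

We show by induction on $k\le m$ that $g_k$, and $u_j,\lambda_j$ for $j<k$, differ by $o(1)$ from their unperturbed values, and that

$$|a_{k,l}|\asymp\delta\theta^{k+1-l}\omega^{k-m}\qquad(2\le l\le k), \tag{3.10}$$

$$t_j=O(a_{j+1,2}),\qquad v_{j-l}^Tu_j=O(a_{j+1,l+1})\qquad(1\le l\le j<k). \tag{3.11}$$

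This is clear for $k=1$. Suppose that it holds up to some $k<m$.

By (2.4) and (3.10), $b_l=a_{k,l}(1+o(1))=o(1/\omega)$. So the vectors $z_l$ differ by $o(1)$ from their unperturbed values, and so do $u_k$ and $\lambda_k$. For $l\ge2$ we have $w_{k-l}=1+o(1)$, and the right side of (2.6) is $O(a_{k,l})$. Hence

$$\lambda_kv_{k-l}^Tu_k=-\omega\beta_ka_{k,l}(1+o(1)),\qquad 2\le l\le k .$$

Since $\theta\omega\to\infty$, the numbers (3.9) increase with $k$. Thus (3.6) and (3.7) give $t_j=O(a_{k+1,2})$ for all $j\le k$. This bound is $o(\omega a_{k,l})$ for $l\ge2$. By (3.6) we may therefore replace $u_{k-l}^Tv_k$ by $v_{k-l}^Tu_k$ in (2.3), and we obtain

$$a_{k+1,l+1}=-\omega\beta_ka_{k,l}(1+o(1)),\qquad 2\le l\le k. \tag{3.12}$$

This completes the induction.

We have $\theta_m=\theta(1+o(1))$. From (3.9)–(3.12) and $1/\omega=o(\theta)$ we conclude that

$$|a_{m,l}|=\delta_m\theta_m^{m+1-l}(1+o(1))\qquad(2\le l\le m), \tag{3.13}$$

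$$t_j=O(\delta_m\theta_m^{m-1}),\qquad v_{j-l}^Tu_j=o(\theta_m^{m-l})\qquad(1\le l\le j<m). \tag{3.14}$$

In particular $v_j-u_j=o(\theta_m^{m-1})$ for $j<m$.

*Step 3: The short steps.* For $k\ge m$ define

$$A_{k,l}=\frac{a_{k,l}}{\delta_k\theta_k^{m+1-l}},\qquad \xi_k=(\log|A_{k,l}|)_{l=2}^m,\qquad T_k=\frac{t_k}{\delta_k\theta_k^{m-1}}.$$

For $f\in R^{m-1}$, let $S$ be the linear map of vectors $\zeta=(\zeta_2,\dots,\zeta_m)$ given by

$$(S\zeta)_2=f^T\zeta,\qquad (S\zeta)_{l+1}=\zeta_l-2\zeta_m\quad(2\le l<m).$$

We use the pole assignment theorem (see [15]): if $b,Pb,\dots,P^{r-1}b$ span $R^r$, then $P+bf^T$ is nilpotent for some $f$. Take for $P$ the map $S$ with $f=0$, and for $b$ the first unit vector. The vectors $b,Pb,\dots,P^{m-2}b$ are then all the unit vectors.

So we can fix $f$ such that $S$ is nilpotent. For example, $f=0$ for $m=2$ and $f=(2,-4)^T$ for $m=3$. Fix a norm with $\|S\zeta\|_*\le\frac12\|\zeta\|_*$, scaled so that $\max_l|\zeta_l|\le\frac1{10}\|\zeta\|_*$. Prescribe

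$$|a_{k+1,2}|=\delta_k\theta_k^{m-1}\exp(f^T\xi_k),\qquad k\ge m. \tag{3.15}$$

We prove by induction on $k\ge m$ that $\|\xi_k\|_*\le1$ and that, for $m\le j<k$,

$$0.8\le\lambda_j/\delta_j\le1.2,\qquad |v_{j-l}^Tu_j|\le2\theta_j^{m-l}\ \ (1\le l<m),\qquad |T_j|\le5. \tag{3.16}$$

The case $k=m$ follows from (3.13). Assume the assertion for $k$. By (3.4) and (3.16),

$$\tfrac12\delta_j^2\le\|g_j\|^2-\|g_{j+1}\|^2=(\lambda_j+t_j\varphi_j)^2-t_j^2\le2\delta_j^2,\qquad m\le j<k. \tag{3.17}$$

This gives the bounds on $\|g_k\|$ announced in Step 1.

Write $\delta=\delta_k$, $\theta=\theta_k$, $\omega=\omega_k$ and $a_l=a_{k,l}$. For $j\ge m$, the numbers $\delta_j$ and $\theta_j$ change by factors $1+o(1)$ in one iteration. By (3.5), (3.6), (3.14) and (3.16), the stored vectors therefore satisfy

$$v_i-u_i=O(\theta^{m-1}),\qquad v_i^Tu_j=O(\theta^{m-(j-i)})\quad(i<j), \tag{3.18}$$

and $w_{k-l}=1+o(1)$ for $l\ge2$. In particular, $u_{k-m},\dots,u_{k-1}$ are orthonormal up to $O(\theta)$.

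Since $|a_l|\asymp\delta\theta^{m+1-l}$ for $l\ge2$, equation (2.4) gives $b_l=a_l(1+O(\theta))$. We have $z_m=O(1)$, $\omega|b_m|\asymp1/\delta$, and $b_l=O(\theta b_m)$ for $l<m$. Running through (2.2) and using (3.18), we get

$$z_l=\omega w_{k-m}b_m\big(u_{k-m}+O(\delta+\theta)\big),\qquad 0\le l<m. \tag{3.19}$$

The right side of (2.5) equals $g_k^TGg_k(1+o(1))$, because $q_m=g_k+o(1)$ and $\omega b_l^2=O(\theta)$. Hence

$$\lambda_k=\frac{\delta}{|A_{k,m}|}(1+o(1)). \tag{3.20}$$

For $2\le l<m$, the right side of (2.6) is $O(\theta^{m-l+1}\|z_0\|)=O(\theta\omega|a_l|)$. Therefore

$$v_{k-l}^Tu_k=-\theta^{m-l}\frac{A_{k,l}}{|A_{k,m}|}(1+o(1)). \tag{3.21}$$

Together with (2.7), this proves the first two bounds in (3.16) for $j=k$.

By (3.6), (3.7) and (3.15), we have $t_k=O(\delta\theta^{m-1})$. Thus $u_{k-l}^Tv_k=v_{k-l}^Tu_k+O(\theta^{m-1})$. Substituting (3.20) and (3.21) into (2.3), we find

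$$A_{k+1,l+1}=-\frac{A_{k,l}}{A_{k,m}^2}(1+o(1)),\qquad 2\le l<m. \tag{3.22}$$

Equations (3.15) and (3.22) say that $\xi_{k+1}=S\xi_k+o(1)$. Hence $\|\xi_{k+1}\|_*\le1$ when $\delta_0$ is small.

Moreover, (3.8), (3.12) and (3.22) show that $a_{k,m}$ has the sign $-\nu_k$. By (3.19),

$$u_k=\nu_ku_{k-m}+O(\delta_k+\theta_k). \tag{3.23}$$

It remains to bound $T_k$. For $k>m$, the equation $u_k^Ty_{k-1}=0$ reads

$$\lambda_{k-1}\varphi_k=t_{k-1}(u_k^Tu_{k-2}-\varphi_{k-1}\varphi_k).$$

Then (3.7) gives

$$T_k=\frac{\lambda_k}{\lambda_{k-1}}(u_k^Tu_{k-2})T_{k-1}-A_{k+1,2}+o(1). \tag{3.24}$$

Since $\varphi_m=o(\theta_m^{m-1})$, this also holds for $k=m$ with the convention $T_{m-1}=0$. If $m\ge3$, then $u_k^Tu_{k-2}=o(1)$, so $|T_k|\le2$ for any choice of signs. This completes the induction for $m\ge3$. The bound for $m=2$ depends on the signs and is proved next.

*Step 4: The signs.* We choose the signs so that there are unit vectors $e_k$, $k\ge m$, with the following properties:

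(i) $\|e_{k+1}-e_k\|=O(\delta_k)$ and $u_k^Te_k\ge-o(1)$.

(ii) Among any $m$ consecutive indices, one satisfies $u_k^Te_k\ge1/(2\sqrt m)$.

First let $m=2$. Then $A_{k,2}=-\nu_k+o(1)$ and $\lambda_k=\delta_k(1+o(1))$, and (3.24) becomes

$$T_k=\nu_kT_{k-1}+\nu_{k+1}+o(1).$$

For even $k\ge2$ put $\nu_k=1$ and $\nu_{k+1}=-\operatorname{sign}T_{k-1}$, where $\operatorname{sign}0=1$. If $|T_{k-1}|\le3$, then $|T_k|\le5$ and

$$T_{k+1}=2-|T_{k-1}|+o(1).$$

Hence $|T_{k+1}|\le3$. This completes the induction of Step 3 for $m=2$.

For even $k$ put $e_k=e_{k+1}=u_k$. By (3.3) we have $\theta_k=O(\delta_k)$ when $m=2$. So (i) and (ii) follow from (3.23) and $\varphi_k=o(1)$.

Now let $m\ge3$, and let $E_k$ be the span of $u_{k-m},\dots,u_{k-1}$. We have $z_0-z_m\in E_k$ and $\|z_m\|/\|z_0\|=O(\delta_k)$. Thus $u_k$ is within $O(\delta_k)$ of a vector in $E_k$. By (3.23), the coefficient of $u_{k-m}$ in that vector is $\nu_k+o(1)$. It follows that $u_{k-m}$, and hence every unit vector of $E_k$, is within $O(\delta_k)$ of $E_{k+1}$.

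Put $e_k=u_0$ for $k\le m$. For $k\ge m$, let $e_{k+1}$ be the normalized orthogonal projection of $e_k$ onto $E_{k+1}$. Choose $\nu_{i+m}=\operatorname{sign}(u_i^Te_i)$ for $i\ge0$. Then (i) follows from the preceding paragraph and (3.23).

The vectors $u_k,\dots,u_{k+m-1}$ form an almost orthonormal basis of $E_{k+m}$, so

$$\sum_{j=k}^{k+m-1}(u_j^Te_j)^2=1+o(1).$$

Together with (i), this gives (ii).

*Step 5: Separation of the points.* We claim that there is a constant $c_1>0$, depending only on $m,Q,x_0$, such that

$$\|x_j-x_i\|\ge c_1\delta_i\qquad(i<j). \tag{3.25}$$

For $i<m$ this follows from $\|\bar x_0\|>\dots>\|\bar x_m\|$ and (3.17). For $i\ge m$ it suffices to estimate $g_j-g_i$, because $x_k-g_k=o(\delta_k)$.

Fix a small constant $\tau\in(0,1]$. By (3.3), we have $\delta_k\ge\delta_i/3$ as long as $\delta_i+\dots+\delta_{k-1}\le1$. There are three cases.

If $j-i<m$, then $g_j-g_i=\sum_{k=i}^{j-1}\lambda_kv_k$ is a combination of almost orthonormal vectors. Its norm is at least $\delta_i/2$.

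If $\delta_i+\dots+\delta_{j-1}\ge\tau$, then (3.17) gives $\|g_i\|^2-\|g_j\|^2\ge\tau\delta_i/6$. The required estimate follows because the gradients are bounded.

In the remaining case, $e_k=e_i+O(\tau)$ for $i\le k<j$, and the inequality in (ii) holds for at least $(j-i)/(2m)$ of these indices. Hence

$$e_i^T(g_j-g_i)\ge(j-i)\delta_i\Big(\frac1{15m^{3/2}}-O(\tau)-o(1)\Big).$$

A sufficiently small $\tau$ gives (3.25).

*Step 6: The function.* Let $\chi$ be an infinitely differentiable function with support in the unit ball and equal to one near the origin. Put $r_k=c_1\delta_k/3$ and

$$F=Q+\sum_{k\ge1}\Phi_k,\qquad \Phi_k(x)=t_k\,u_{k-1}^T(x-x_k)\,\chi\Big(\frac{x-x_k}{r_k}\Big).$$

The sum runs over the indices admitted in Step 1. By (3.25) the supports are disjoint. They lie in a bounded set and stay away from $x_0$ and from the origin.

By (3.3), (3.14) and (3.16), we have $t_k=O(M\Lambda^{1-2m}\delta_k^2)$. The derivatives of $\Phi_k$ of order $j\le3$ are therefore

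$$O(M\Lambda^{1-2m}\delta_k^{3-j}).$$

For constant $\omega_k$ the sum is finite. If the sum is infinite, then $\delta_k\to0$, so it converges uniformly together with its first and second derivatives. In both cases $\nabla^2F$ has Lipschitz constant $O(M\Lambda^{1-2m})$, since this holds for all partial sums.

Fix $\Lambda$ so large that this constant is at most $M$ in the original variables. Then fix $N_*$ so large that all requirements on $\delta_0$ are met and $F$ is uniformly convex. This proves (a) and (b).

Finally, $\nabla F(x_k)=x_k+t_ku_{k-1}=g_k$. By (3.5), $d_k$ is a positive multiple of $u_k$, and $u_k^Tg_{k+1}=0$. Perfect line search on $F$ has a unique solution, so the method generates exactly the points $x_k$. They satisfy

$$\Delta_k=\tfrac12\|x_k\|^2\ge\tfrac12\|g_k\|^2\ge\tfrac14R^2 .$$

This is (3.2) with $c=R^2/(8\Lambda^2)$. □

Theorem 3.1 applies whenever $g_0$ has components in more than $m$ eigenspaces of $G$. So $n=m+1$ variables are enough, and the condition number can be arbitrarily close to one.

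## 4. CONSEQUENCES FOR THE CHOICE OF PARAMETERS

In this section we fix $m\ge2$, $n\ge m+1$, $0<\mu<L$ and $D>0$. We consider the problems satisfying (1.1) and $\Delta_0\le D$.

Choose $G$ with distinct eigenvalues in $(\mu,L)$, and choose $x_0$ with $Q(x_0)=D$ and $\bar x_m\ne\tilde x$. After $N_*$ is enlarged, the examples of Theorem 3.1 belong to this class. Fix an accuracy $0<\varepsilon<\frac12Q(\bar x_m)$. The constants below may depend on all these fixed data, but not on $M$ or $\omega$.

**Corollary 4.1.** With a constant weight $\omega$, the worst-case number of iterations needed to reach $\Delta_k\le\varepsilon$ lies between $c(1+N(\omega))$ and $C(1+N(\omega))$, for all $0\le M\le1$ and $\omega>0$.

**Proof.** The upper bound is Theorem 2.2(a). The lower bound follows from (3.2) if $N(\omega)\ge N_*$. Otherwise it holds because at least one iteration is needed on $Q$. □

**Corollary 4.2.** Fix $0<M\le1$ and $q\ge0$. The method converges on all these problems, for all positive weights of order $O((k+1)^q)$, if and only if

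$$q\le\frac{2m-1}{2m-2}.$$

**Proof.** Sufficiency is Theorem 2.2(b). If $q>1/p$, choose $q'\le q$ with $1<q'p<2$ and put $\omega_k=(k+k_0)^{q'}$. For large $k_0$, the conditions (3.1) hold and $\sum_kN_k^{-1}\le c$. Then (3.2) holds for every $k$. □

**Corollary 4.3.** For every sufficiently large $\omega$ there is a problem in this class, with $M=\omega^{2-m}$, on which the following holds for the constant weight $\omega$. The $m$-step method needs at least $c\,\omega^{2/(2m-1)}$ iterations to reach $\Delta_k\le\varepsilon$. Every $m'$-step method with $1\le m'<m$ needs at most $C$ iterations.

**Proof.** We have $M\omega^{m-1}=\omega$ and $M\omega^{m'-1}\le1$. Apply Theorem 3.1 to $m$. Apply Theorem 2.2, or the remark following it, to $m'$. □

Table 1 lists the results for the values of $m$ implemented in [9].

Table 1.

| $m$ | Additional iterations in the worst case | Largest power growth of weights that ensures convergence |
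|---|---|---|
| 1 | none | no restriction |
| 2 | $(M\omega)^{2/3}$ | $k^{3/2}$ |
| 3 | $(M\omega^2)^{2/5}$ | $k^{5/4}$ |

The algorithm in [9] offers two choices of $\gamma$, both with $\varrho=1$. The choice $\gamma=1$, applied to $F/\omega$, is the method with constant weight $\omega$ applied to $F$. So for fixed $M>0$, a change of the unit in which $F$ is measured can cost a number of iterations of order $\omega^p$, although every line search is perfect. The other choice takes $\gamma=y^Td/y^Ty$ from the oldest stored pair. It gives weights at most $L$ and is invariant under this change.

That algorithm also restarts when $-s_k^Tg_k<\varepsilon_0\|s_k\|\|g_k\|$. Our theorems concern the method without this test. By (3.16), the slow iterations in the examples with constant weight satisfy $-s_k^Tg_k\ge cN(\omega)^{-1/2}\|s_k\|\|g_k\|$. Hence the test does not interrupt them when $N(\omega)\le c^2\varepsilon_0^{-2}$.

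## 5. CONCLUSION

The independence of the parameters found in [9] for quadratic functions has a sharp counterpart for functions satisfying (1.1). For fixed $m\ge2$, $n>m$, Hessian bounds $\mu<L$, initial error and sufficiently small accuracy, the worst-case number of iterations with constant weight $\omega$ stays bounded exactly when $M\omega^{m-1}$ does. Otherwise it grows like the power $2/(2m-1)$ of this product. In particular, one additional stored pair can slow the method by an arbitrarily large factor.

All results assume perfect line search and exact arithmetic, and the slow functions depend on the weights. We have not determined the best dependence of the constants on $m$ and $L/\mu$. For $m=1$, the dependence on $L/\mu$ is studied in [5].

## REFERENCES

[1] A. Asl, M. L. Overton: Analysis of limited-memory BFGS on a class of nonsmooth convex functions. arXiv:1810.00292.

[2] M. C. Biggs: Minimization algorithms making use of non-quadratic properties of the objective function. J. Inst. Math. Appl. *8* (1971), 315–327.

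[3] Q. Jin, R. Jiang, A. Mokhtari: Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267.

[4] T. G. Kolda, D. P. O'Leary, L. Nazareth: BFGS with update skipping and varying memory. SIAM J. Optim. *8* (1998), 1060–1083.

[5] S. Das Gupta, R. M. Freund, X. A. Sun, A. Taylor: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[6] B. Liu, C. Li, Z. Wen: The minimum Q-order of BFGS with exact line search is one. arXiv:2609.00596.

[7] B. Liu, Z. Wang, Z. Wen, L. Zhang, Y. Yuan: On the nonconvergence of the DFP method. arXiv:2608.21708.

[8] D. C. Liu, J. Nocedal: On the limited memory BFGS method for large scale optimization. Math. Programming *45* (1989), 503–528.

[9] L. Lukšan: Variable metric method with limited storage for large-scale unconstrained minimization. Kybernetika *18* (1982), 517–528.

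[10] J. Nocedal: Updating quasi-Newton matrices with limited storage. Math. Comp. *35* (1980), 773–782.

[11] S. S. Oren, D. G. Luenberger: Self-scaling variable metric (SSVM) algorithms, Part I. Management Sci. *20* (1974), 845–862.

[12] E. Polak, G. Ribière: Note sur la convergence de méthodes de directions conjuguées. Revue Fr. Inf. Rech. Oper. *16-R1* (1969), 35–43.

[13] M. J. D. Powell: Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Mathematics 1066, Springer, Berlin 1984, 122–141.

[14] M. J. D. Powell: How bad are the BFGS and DFP methods when the objective function is quadratic? Math. Programming *34* (1986), 34–47.

[15] W. M. Wonham: On pole assignment in multi-input controllable linear systems. IEEE Trans. Automat. Control *12* (1967), 660–665.
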